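\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\begin{document}

\title[The exact cost of spectral leakage]{The exact cost of spectral leakage in estimating cyclic arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact asymptotic minimax risk for estimating one cycle in the intensity of a nonhomogeneous Poisson process observed for a time $T$. The rest of the intensity is arbitrary, except that the rate is bounded by $M$ and has no other spectral content within $g/T$ of the cycle. Leakage turns out to have the same effect as discarding both ends of the record: only a central fraction $\rho$ is informative, where $\rho$ is determined from $\log(MT)/g$ by an elliptic integral. In particular, the frequency can be estimated at rate $T^{-3/2}$ precisely when $g/\log(MT)$ has a limit above $1/(2\pi)$. The optimum over all estimators, constant included, is attained by a periodogram with Thomson's weighted Slepian window. Below the threshold we find the exponents of the best precision and of the largest admissible dynamic range.

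The equivalence between leakage and truncation is then shown to hold, for local experiments, over every convex class of bounded backgrounds that has a growing spectral gap and is invariant under shifts, time reversal and change of sign.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A cycle in arrivals data is seldom observed on its own. It sits on top of a mean level, other cycles, and variation that is not cyclic at all. On a finite record each of these leaks into the periodogram at the frequency of interest. To study this effect, let $\{t_j\}$ be the arrival times in $[-T/2,T/2]$ of a nonhomogeneous Poisson process with rate
\begin{equation}\label{eq:model}
\lambda(t)=d\cos(2\pi\nu t+\phi)+b(t),\qquad 0\le\lambda(t)\le M\quad(t\in\R).
\end{equation}
We wish to estimate the frequency $\nu$, the amplitude $d$ and the phase $\phi$. The background $b$ is unknown, and we assume only that it has no spectral content within $g/T$ of $\nu$. It may contain any number of cycles, clustered arbitrarily closely and much stronger than the one we seek. It may also have a continuous spectrum.

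Chen, Lee and Negahban \cite{CLN} brought window functions to point processes in order to control leakage. In their model $\lambda$ is a finite sum of sinusoids, all separated by $g/T$. With the Hann window and a dynamic range below 14.5, they attain the rate $T^{-3/2}$ up to a logarithm once $g$ is of order $T^{1/6}$. The corresponding gap for the unwindowed periodogram is $T^{1/2}$ \cite{Li}. They also note that windows with lighter tails tolerate a larger dynamic range. This raises a basic question. What is the best tradeoff among gap, dynamic range and precision, over all windows and over all other estimators?

The answer is governed by one number. Put $n=MT$, let $\theta$ be the limit of $\log n/(2\pi g)$, and define
\begin{equation}\label{eq:Theta}
\Theta(k)=\int_k^1\left(\frac{s^2-k^2}{1-s^2}\right)^{1/2}ds,\qquad 0\le k\le1 .
\end{equation}
This function is continuous and decreases strictly from $1$ to $0$. The \emph{effective aperture} $\rho=\rho(\theta)$ is the solution of $\Theta(\rho)=\theta$ if $\theta\le 1$, and is $0$ if $\theta>1$. We prove three things.
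\begin{enumerate}
\item If $\theta<1$, the minimax errors are those of a record of length $\rho T$. For $d=o(M)$ the minimax variance for the frequency is
\[
\frac{6M}{\pi^2d^2(\rho T)^3},
\]
which is the Cram\'er--Rao bound with $\rho T$ in place of $T$. An explicit factor between $1/2$ and $1$ enters when $d$ is comparable to $M$. Algorithm \ref{alg} attains the minimax risk, and needs no dynamic range condition beyond $d$ being well above the noise (Theorem \ref{thm:main} and Proposition \ref{prop:amp}).
\item If $\theta\ge1$, no estimator attains this rate. The best precision is $(M/d)e^{-\pi g+o(g)}/T$, and a cycle weaker than $Me^{-(1+\epsilon)\pi g}$ cannot be detected (Theorem \ref{thm:sub}).
\item Truncation is not special to the class \eqref{eq:model}. Every stationary convex class of backgrounds with a spectral gap, in the sense of section \ref{sec:general}, has an effective aperture. This single number determines the limit experiment for weak signals of any shape (Theorem \ref{thm:general}).
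\end{enumerate}

\begin{algorithm}
\caption{Estimating the cycle near a frequency $\nu_0$}\label{alg}
\begin{description}
\item[1] Let $u_0,u_1,\dots$ be the Slepian tapers on $[-\frac12,\frac12]$ for the band $[-(g-5),g-5]$, and let $\mu_j$ be the energy of $u_j$ outside this band. Set
\[
w=\sum_{j}\Big(\int u_j\Big)u_j,\qquad\text{summed over all }j\text{ with }\mu_j\le n^{-1}e^{-(\log n)^{2/3}} .
\]
\item[2] Compute $H(\xi)=T^{-1}\sum_j w(t_j/T)e^{-2\pi i\xi t_j}$.
\item[3] Let $\hat\nu$ maximize $|H(\xi)|$ over $|\xi-\nu_0|\le2/T$.
\item[4] Set $\hat de^{i\hat\phi}=2H(\hat\nu)/\int w$.
\end{description}
\end{algorithm}

Section \ref{sec:overview} explains the window and the reason for the truncation. Section \ref{sec:freq} treats the frequency, section \ref{sec:amp} the amplitude and phase, and section \ref{sec:general} general classes of backgrounds. Numerical values and open questions follow in sections \ref{sec:num} and \ref{sec:discuss}. The proofs are in Appendix \ref{app}.

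\textbf{Contributions to literature.} Frequency estimation for cyclic Poisson processes was developed by Vere-Jones \cite{VJ}, Shao and Lii \cite{SL}, and in \cite{CLN}. In Gaussian noise, the rate $T^{-3/2}$ is attained up to logarithms by atomic norm minimization \cite{LT}, ESPRIT \cite{DELZ} and Gradient-MUSIC \cite{FLL}. The first and the last of these need a gap of only a constant multiple of $1/T$. These results assume that the whole signal consists of mutually separated sinusoids, so that each can be fitted and removed. Our lower bounds show how much rests on that assumption. If only the cycle of interest is isolated, a logarithmic gap is necessary, even when the rate is a finite sum of sinusoids.

A second line of work concerns window design \cite{Harris}. Sidelobe levels of order $e^{-\pi g}$ are classical \cite{Dolph,SP}, and bounded functions with a spectral gap were studied by Logan \cite{Logan}. The window in Algorithm \ref{alg} is the weighted taper behind Thomson's estimate of a line component \cite{Thomson}, whose spectral localization was recently studied by Wu \cite{Wu}. For the estimation of spectral densities, Karnik, Romberg and Davenport \cite{KRD} give upper bounds that favour dropping tapers at high dynamic range, and Romero and Speckbacher \cite{RS} obtain minimax rates. We are not aware of an earlier sharp bound over all estimators for a spectral line under leakage, or of a proof that Thomson's window attains one.

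Several of our tools come from elsewhere. The exponent $\Theta$ for the leakage of Slepian tapers goes back to Slepian's expansions \cite{Slepian}. The equation $\Theta(\rho)=\theta$ appears in Dyson's study of the sine kernel determinant \cite{Dyson}, which was made rigorous in \cite{BDIK}; see \cite{Kulikov} for recent eigenvalue bounds. We claim no novelty for this estimate (Lemma \ref{lem:tunnel}), but prove the form that we need. The duality between windows and least favourable backgrounds is that of optimal recovery \cite{Donoho}. For quadratic measures of leakage, Lemma \ref{lem:structure} is akin to results on Christoffel functions and bulk universality \cite{Totik,Lubinsky,ELS}, and we borrow Lubinsky's idea of passing to a limiting entire function. Dividing such a function by its zeros is a standard device in the study of invariant subspaces \cite{AK}.

\section{Overview of the estimation approach}\label{sec:overview}

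It is convenient to divide time by $T$ and rates by $M$, keeping the letters $\lambda$ and $b$. The data then form a Poisson process $N$ on $I=[-\frac12,\frac12]$ with intensity $n\lambda$, where
\[
\lambda(t)=a\cos(2\pi ft+\phi)+b(t)\in[0,1],\qquad a=d/M,\quad f=T\nu .
\]
These \emph{rescaled units} are used in this section, in section \ref{sec:general}, and in the proofs. We write $I_\rho=[-\rho/2,\rho/2]$, $\|\cdot\|$ for the $L^2$ norm, $\tilde u(x)=\int u(t)e^{-2\pi ixt}dt$, and $\sinc x=\sin(\pi x)/(\pi x)$. A \emph{window} is an element of $L^2(I)$, extended by zero. The noise is described by
\[
Z(y)=n^{-1/2}\int_Iy\,(dN-n\lambda\,dt),\qquad \E|Z(y)|^2=\int_I|y|^2\lambda\le\|y\|^2 .
\]

We say that the spectrum of a bounded function $b$ \emph{avoids} $(f-g,f+g)$ if
\[
\int u(t)e^{-2\pi ift}b(t)\,dt=0
\]
for every $u\in L^1(\R)$ such that $\tilde u$ has compact support in $(-g,g)$. For a finite sum of sinusoids this means that no frequency lies in the interval. Put $c=ae^{i\phi}$ and $\beta(t)=e^{-2\pi ift}\lambda(t)-c/2$. If $2f\ge g$, the spectrum of $\beta$ avoids $(-g,g)$. The statistic $H$ splits into signal, leakage and noise:
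\begin{equation}\label{eq:H}
\frac{H(\nu+x/T)}{M}=\frac c2\,\tilde w(x)+\int w(t)e^{-2\pi ixt}\beta(t)\,dt+n^{-1/2}Z\big(we^{-2\pi i(f+x)t}\big).
\end{equation}
The middle term and its derivatives are controlled by the out-of-band energy
\[
Q_g(w)=\int_{|x|>g}|\tilde w(x)|^2dx .
\]

\begin{lem}\label{lem:bias}
Let $g>5$, and let $w$ be a window with $\|w\|\le1$ and $Q_{g-5}(w)\le\eta^2$, where $0<\eta\le1/2$. If the spectrum of a bounded function $\beta$ avoids $(-g,g)$, then for $|x|\le3$ and $j=0,1,2$,
\[
\left|\int t^jw(t)e^{-2\pi ixt}\beta(t)\,dt\right|\le C\|\beta\|_\infty\,\eta\,e^{C\sqrt{\log(1/\eta)}},
\]
where $C$ is an absolute constant.
\end{lem}

The Slepian tapers for the band $[-g,g]$ diagonalize $Q_g$ \cite{SP}. They form a real orthonormal basis $\{u_j\}$ of $L^2(I)$, with $u_j$ of parity $(-1)^j$ and $u_0>0$, and
\[
Q_g\Big(\sum_jc_ju_j\Big)=\sum_j\mu_j|c_j|^2,\qquad 0<\mu_0<\mu_1<\cdots .
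\]
Let $\Pi_{g,\tau}$ be the projection onto the span of the tapers with $\mu_j\le e^{-2\pi g\tau}$. The window in Algorithm \ref{alg} is $\Pi_{g-5,\tau}\one_I$ for a sequence $\tau\to\theta$. The next lemma gives its limiting shape.

\begin{lem}\label{lem:proj}
If $g\to\infty$ and $\tau\to\theta\in[0,\infty)$, then $\Pi_{g,\tau}h\to h\one_{I_{\rho(\theta)}}$ in $L^2$ for every $h\in L^2(I)$. Moreover $\mu_0=e^{-2\pi g+o(g)}$.
\end{lem}

Thus the window treats signal and noise as the rectangle on $I_\rho$ would, while its leakage is $o(n^{-1/2})$. One might hope that a nonlinear method could make use of the data outside $I_\rho$. It cannot. A background that respects the gap can imitate, to within the noise, any noise-level change of the cycle on $I\setminus I_\rho$, while being negligible on $I_\rho$. Such a background is far larger outside the record than inside it, and it is the bound $\lambda\le M$ that limits how far into the record the imitation can reach.

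\section{Frequency recovery}\label{sec:freq}

We return to the original units. Fix reference values $\nu_0$ and $d_0$, and put $a_0=d_0/M$. These quantities, as well as $M$ and $g$, may depend on $T$. Two conditions are assumed in this section and the next.
\begin{description}
\item[A1] The rate has the form \eqref{eq:model}, and the spectrum of $b$ avoids $(\nu-g/T,\nu+g/T)$.
\item[A2] As $T\to\infty$ we have $n\to\infty$, $T\nu_0/g\to\infty$, and $\log n/(2\pi g)\to\theta\in[0,\infty)$.
\end{description}
In particular $g\to\infty$. Let $\mathcal L_T$ be the set of rates that satisfy A1 with
\[
|\nu-\nu_0|\le1/T,\qquad|d/d_0-1|\le(a_0\sqrt n)^{-1/2}.
\]
The restriction on $d$ only makes the lower bounds local; Algorithm \ref{alg} does not use $d_0$. A \emph{loss} is a bounded, continuous, even function $\ell$ that is nondecreasing on $[0,\infty)$. Let $\zeta$ be a standard normal variable, and put
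\[
V(\alpha)=1-\frac{\alpha-\sin\alpha\cos\alpha}{\pi}\in\left[\tfrac12,1\right],\qquad0\le\alpha\le\frac\pi2 .
\]

\begin{thm}\label{thm:main}
Suppose that $a_0\sqrt n\to\infty$ and $a_0\to\delta\in[0,2/\pi)$.

(i) If $\theta<1$, then for every loss $\ell$,
\[
\lim_{T\to\infty}\ \inf_{\hat\nu}\ \sup_{\lambda\in\mathcal L_T}\E\,\ell\left(\pi d\sqrt{\frac{(\rho T)^3}{6M}}\,(\hat\nu-\nu)\right)=\E\,\ell(\sqrt v\,\zeta),\qquad v=V\Big(\arcsin\frac{\pi\delta}2\Big),
\]
where the infimum is over all estimators. Algorithm \ref{alg} attains this limit.

(ii) If $\theta\ge1$, then for every $K$,
\[
\liminf_{T\to\infty}\ \inf_{\hat\nu}\ \sup_{\lambda\in\mathcal L_T}\mathbb P\left(d\sqrt{T^3/M}\,|\hat\nu-\nu|>K\right)\ge\frac12 .
\]
Both statements remain true if $\mathcal L_T$ is restricted to finite sums of sinusoids.
\end{thm}

The condition $a_0\sqrt n\to\infty$ says that the cycle stands out from the noise. The bound $2/\pi$ is the relative amplitude of a square wave, which is the extreme case. Part (ii) leaves open what can be done below the threshold. There, a single taper already gives the best exponent.

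\begin{thm}\label{thm:sub}
Suppose that $\theta\ge1$ and that the dynamic range $D=M/d_0$ is at least $4$. Fix $\epsilon\in(0,1)$.

(i) Let $D\le e^{(1-\epsilon)\pi g}$ and fix $\epsilon'>0$. Algorithm \ref{alg}, run with $w=u_0$, satisfies
\[
T|\hat\nu-\nu|\le De^{-(1-\epsilon')\pi g}
\]
with probability tending to one, uniformly over $\mathcal L_T$. For every estimator there is a rate in $\mathcal L_T$ under which $T|\hat\nu-\nu|\ge De^{-(1+\epsilon')\pi g}$ with probability at least $\frac12-o(1)$.

(ii) Let $D\ge e^{(1+\epsilon)\pi g}$. Then some rate satisfying A1 with $(d,\nu)=(d_0,\nu_0)$ generates data within total variation distance $o(1)$ of a homogeneous Poisson process.
\end{thm}

\begin{rem*}
Let $M$, $\nu$ and $d\le M/4$ be fixed, and let $g=\gamma\log T$. The optimal rate is $T^{-3/2}$ for $\gamma>1/(2\pi)$, and $T^{-1-\pi\gamma+o(1)}$ otherwise. Leakage is asymptotically free, in the sense that $\rho=1$, exactly when $g/\log T\to\infty$.
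\end{rem*}

\begin{rem*}
The value $\nu_0$ only tells the algorithm which cycle is meant. In Theorem \ref{thm:main}(i), with probability tending to one, $\hat\nu$ is the only point within $1/T$ of $\nu$ that maximizes $|H|$ over its own $1/T$-neighbourhood. It is therefore among the peaks found by scanning the whole band.
\end{rem*}

\textbf{Trends and level shifts.} The gap need not be exact. In rescaled units, suppose that $b=b_1+b_2$, where both terms are uniformly bounded, $b_1$ has the gap, and $b_2$ is supported in $I$ with $\int_{|x-f|<g}|\tilde b_2|^2=o(1/n)$. Algorithm \ref{alg} still attains the risk in Theorem \ref{thm:main}(i). When $M$ and $\nu$ are fixed, this allows any non-cyclic component of total variation $o(\sqrt{T/g})$.

\section{Amplitude and phase estimation}\label{sec:amp}

The same window is optimal for the other two parameters. Their variances are inflated by $1/\rho$, whereas that of the frequency is inflated by $1/\rho^3$. Phase errors are taken in $(-\pi,\pi]$.

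\begin{prop}\label{prop:amp}
Under the conditions of Theorem \ref{thm:main}(i), the minimax risks over $\mathcal L_T$ for the errors
\[
\sqrt{\frac{\rho T}{2M}}\,(\hat d-d)\qquad\text{and}\qquad d\sqrt{\frac{\rho T}{2M}}\,(\hat\phi-\phi)
\]
converge to $\E\ell(\sqrt{v'}\zeta)$ and $\E\ell(\sqrt v\,\zeta)$ respectively, where $v'=V(\arccos(1-\pi\delta/2))$. Algorithm \ref{alg} attains both limits.
\end{prop}

\section{General backgrounds}\label{sec:general}

More may be known about the background than a bound and a gap. Its spectrum may lie in a given set, its amplitudes may obey a frequency-dependent envelope, or its derivatives may be bounded. Slepian tapers are not adapted to such classes, but leakage still acts as truncation. We use rescaled units, let $n,f,g\to\infty$ at arbitrary rates, and replace A1 and A2 by the following condition.
\begin{description}
\item[A3] $\mathcal B_n$ is a nonempty convex set of real functions on $\R$, bounded in absolute value by $1$, whose spectra avoid $(f-g,f+g)$. It is closed under time shifts, time reversal and change of sign.
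\end{description}
Define the worst-case leakage of $w\in L^1(\R)$, in units of the noise, and the effective aperture of the class by
\begin{equation}\label{eq:rhon}
L_n(w)=\sqrt n\sup_{b\in\mathcal B_n}\left|\int we^{-2\pi ift}b\right|,\qquad
\rho_n=\sup_{0\ne w\in L^2(I)}\frac{|\int w|^2}{\|w\|^2+L_n(w)^2}\le1 .
\end{equation}
Thus $1/\rho_n$ is the least equivalent noise bandwidth of a window when leakage is counted as noise. It is the value of a convex program. Although it is defined through a single linear estimation problem, it determines all usable windows.

\begin{lem}\label{lem:structure}
Suppose that A3 holds and $\rho_n\to\rho$.

(i) Every function in $L^2(I_\rho)$ is the $L^2$ limit of windows $w_n$ with $L_n(w_n)\to0$.

(ii) If $w_n$ are windows with $\|w_n\|+L_n(w_n)$ bounded, then every weak limit point of $w_n$ vanishes outside $I_\rho$.
\end{lem}

Let $\lambda_0$ be a known rate that tends to $1$ uniformly on $I$, and let $\mathcal H$ be a compact subset of $C(I;\C)$. Write $P_{h,b}$ for the law of the Poisson process on $I$ with intensity $n\lambda$, where
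\[
\lambda(t)=\lambda_0(t)+\sqrt{2/n}\,\re\{h(t)e^{2\pi ift}\}+b(t).
\]
Write $G_h$ for the law of the truncated white noise observation
\[
dY(t)=h(t)\,dt+dW_1(t)+i\,dW_2(t),\qquad t\in I_\rho,
\]
where $W_1$ and $W_2$ are independent Brownian motions. This is the usual Gaussian limit of the experiment $\{P_{h\one_{I_\rho},0}\}$, in which there is no background and the signal is present only on $I_\rho$.

\begin{thm}\label{thm:general}
Suppose that A3 holds and $\rho_n\to\rho$.

(i) The information in $I_\rho$ can be extracted whatever the background. For any $\eta_n\to0$ there are Markov kernels $K_n$ such that
\[
\|K_nP_{h,b}-G_h\|_{TV}\to0,
\]
uniformly over all $h\in\mathcal H$ and $b\in\mathcal B_n$ for which $0\le\lambda\le1+\eta_n$ on $I$.

(ii) The information outside $I_\rho$ can be erased. There are $b_{n,h}\in\mathcal B_n$ such that, uniformly over $h\in\mathcal H$,
\[
\|b_{n,h}\|_\infty\to0\qquad\text{and}\qquad\|P_{h,b_{n,h}}-P_{h\one_{I_\rho},0}\|_{TV}\to0 .
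\]
\end{thm}

\begin{rem*}
Convergence of $\rho_n$ can always be arranged by passing to a subsequence. Suitable sets $\mathcal H$ cover the detection of a weak cycle, the resolution of a cluster of weak cycles, and tests for a drifting amplitude or frequency. In each case the limiting problem is that of a record of length $\rho T$. Taking $\lambda_0=1+a\cos2\pi ft$ with $n^{-1/2}\ll a\ll1$ and $h$ affine gives the local experiment for $(d,\phi,\nu)$. So for every class in A3, the efficiency for the frequency is the cube of the efficiency for the amplitude.
\end{rem*}

\section{Numerical examples}\label{sec:num}

In terms of the complete elliptic integrals with parameter $m=1-\rho^2$, we have $\Theta(\rho)=E(m)-\rho^2K(m)$. Table \ref{tab} lists some values. They are limits computed from this formula, and are not simulation results. A gap of $2\log n$ retains 85\% efficiency for the frequency. A gap of $0.26\log n$ retains 16\%, and the efficiency vanishes at $0.159\log n$.

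\begin{table}[h]
\centering
\begin{tabular}{lrrrrrr}
\toprule
$g/\log n$ & 2.00 & 0.648 & 0.376 & 0.257 & 0.188 & 0.159\\
$\theta$ & 0.080 & 0.246 & 0.424 & 0.619 & 0.847 & 1\\
\midrule
$\rho$ (amplitude, phase) & 0.949 & 0.837 & 0.707 & 0.548 & 0.316 & 0\\
$\rho^3$ (frequency) & 0.854 & 0.586 & 0.354 & 0.164 & 0.032 & 0\\
\bottomrule
\end{tabular}
\caption{Optimal asymptotic efficiency as a function of the gap.}\label{tab}
\end{table}

\section{Discussion}\label{sec:discuss}

Windowing is often criticized for throwing away the ends of the record. When all that is known about the background is a bound and a gap, those ends carry no usable information to first order, and a windowed periodogram is as good as any estimator.

Three questions remain. Our procedure takes $g$ and $M$ as given, and we do not know the cost of adapting to an unknown gap. The results are first order in $g$, so they do not describe the transition near $\theta=1$ or give accurate constants for small gaps. Finally, we evaluate the aperture explicitly only for the model \eqref{eq:model}. For general envelopes we expect it to be the density of an equilibrium measure, as in \cite{Totik}.

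\appendix
\section{Proofs}\label{app}

We work in rescaled units and index sequences by $n$. The formula for the Hellinger affinity of Poisson processes shows that the laws with intensities $n\lambda$ and $n\lambda'$ satisfy
\begin{equation}\label{eq:hell}
\|P-P'\|_{TV}^2\le n\int_I\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2 .
\end{equation}
We also use the elementary bound $\|u\|_1\le C(\|\tilde u\|+\|\tilde u'\|)$.

\subsection*{Proof of Lemma \ref{lem:bias}}

\begin{proof}
Let $A_j$ be the $L^2$ norm of $\tilde w^{(j)}$ over $\{|x|>g-5\}$. Then $A_0\le\eta$, and $A_m\le\pi^m$ for all $m$. The Hardy--Littlewood inequality on a half-line \cite[Theorem 259]{HLP} gives $A_j^2\le2A_{j-1}A_{j+1}$. Hence the sequence $2^{j^2/2}A_j$ is log-convex, and $A_j\le\pi^j2^{jm/2}\eta^{1-j/m}$ for $j\le m$. With $m=3+\lfloor\sqrt{\log(1/\eta)}\rfloor$ this yields
\begin{equation}\label{eq:Aj}
A_j\le C\eta\,e^{C\sqrt{\log(1/\eta)}},\qquad j\le3 .
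\end{equation}
Let $\chi$ be smooth, equal to $0$ for $|x|\le g-5$ and to $1$ for $|x|\ge g-4$, with $|\chi|,|\chi'|\le2$. Define $u$ by $\tilde u=\chi\cdot\widetilde{t^jw}$, so that $\|u\|_1\le C(A_j+A_{j+1})$. The transform of $(t^jw-u)e^{-2\pi ixt}$ is supported in $[-g+1,g-1]$, so this function integrates to zero against $\beta$. The integral in the lemma is therefore at most $\|\beta\|_\infty\|u\|_1$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:proj}}

Put $\Omega=\pi g$. We use the following facts from \cite{SP}. The taper $u_j(t)$ is a multiple of $\psi_j(2t)$, where $\psi_j$ is an entire function, real and square integrable on $\R$, that solves
\begin{equation}\label{eq:ode}
\{(1-s^2)\psi'\}'=\Omega^2(s^2-\kappa_j^2)\psi,\qquad0<\kappa_0<\kappa_1<\cdots .
\end{equation}
The transform of $\psi_j(2t)$ is supported in $[-g,g]$, and $\mu_j=\int_1^\infty\psi_j^2\big/\int_0^\infty\psi_j^2$.

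\begin{lem}\label{lem:tunnel}
If $\Omega\to\infty$ and $j=j(\Omega)$ satisfies $\kappa_j\to k\in[0,1)$, then $\mu_j=e^{-2\Omega\Theta(k)+o(\Omega)}$.
\end{lem}

\begin{proof}
Drop the index $j$. A zero of $\psi$ at $s=1$ would make the two sides of \eqref{eq:ode} vanish to different orders, so we may assume $\psi(1)=1$. Constants may depend on $k$.

\emph{The range $s\ge1$.} Put $p=s^2-1$ and $q=\Omega^2(s^2-\kappa^2)$, so that $(p\psi')'=-q\psi$. The function $\psi^2+p\psi'^2/q$ has derivative $-(pq)'\psi'^2/q^2\le0$. Hence $|\psi|\le1$ and $|\psi'(2)|\le2\Omega$. Integrating the equation gives $|\psi'|\le2\Omega^2$ on $[1,2]$, so $\int_1^2\psi^2\ge1/(16\Omega^2)$.

The function $y=\sqrt p\,\psi$ solves $y''+Py=0$, where $P=q/p+p^{-2}$ is decreasing and at least $\Omega^2$. So $y'^2+Py^2$ is decreasing. It is $O(\Omega^2)$ at $s=2$, and therefore $\psi^2\le C/s^2$ for $s\ge2$. Altogether $\int_1^\infty\psi^2=e^{o(\Omega)}$.

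\emph{The range $\kappa\le s\le1$.} Since $(1-s^2)\psi'(s)=-\int_s^1q\psi$, the function $\psi$ is positive and decreasing here. Put
\[
r=-\frac{(1-s^2)\psi'}{\Omega\psi}\ge0,\qquad r_*=\sqrt{(s^2-\kappa^2)(1-s^2)} .
\]
Then $r(1)=0$ and $r'=\Omega(r^2-r_*^2)/(1-s^2)$. If $r(s_0)>\sqrt{1-s_0^2}$, then $r$ would increase on all of $[s_0,1)$, which contradicts $r(1)=0$. Hence $r\le\sqrt{1-s^2}$.

On any compact interval $J\subset(k,1)$, integration by parts gives
\[
\int_J\frac{(r-r_*)^2(r+r_*)}{1-s^2}=\frac1\Omega\int_Jr'(r-r_*)=O(1/\Omega),
\]
so $r-r_*\to0$ in $L^2(J)$. As $r/(1-s^2)\le(1-s^2)^{-1/2}$, dominated convergence gives
\[
\log\psi(\kappa)=\Omega\int_\kappa^1\frac{r}{1-s^2}\,ds=\Omega\,\Theta(k)+o(\Omega).
\]
The bound on $r$ also gives $\psi\ge\psi(\kappa)/C$ on $[\kappa,\kappa+1/\Omega]$.

\emph{The range $0\le s\le\kappa$.} Put $P=(\kappa^2-s^2)(1-s^2)\ge0$, $y=(1-s^2)\psi'/\Omega$, and $S=y^2+(P+\Omega^{-2/3})\psi^2$. Then
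\[
|S'|=\left|P'\psi^2+\frac{2\Omega^{1/3}y\psi}{1-s^2}\right|\le C\Omega^{2/3}S,
\]
and $S(\kappa)\le2\psi(\kappa)^2$. By Gr\"onwall's inequality, $|\psi|\le e^{o(\Omega)}\psi(\kappa)$ on $[0,\kappa]$.

The last two ranges give $\int_0^1\psi^2=e^{2\Omega\Theta(k)+o(\Omega)}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Consider the self-adjoint operator
\[
\mathcal D=-\Omega^{-2}\frac d{ds}(1-s^2)\frac d{ds}+s^2
\]
on $L^2[-1,1]$, with eigenfunctions $\psi_j$ and eigenvalues $\kappa_j^2$. For $h\in C_c^\infty(-1,1)$ we have $\mathcal Dh\to s^2h$. Hence $\mathcal D$ converges to multiplication by $s^2$ in the strong resolvent sense \cite[Theorem VIII.25]{ReedSimon}. The limit has spectrum $[0,1]$ and no eigenvalues, so \cite[Theorem VIII.24]{ReedSimon} has two consequences. First, every $k\in[0,1)$ is a limit of values $\kappa_j$. In particular $\kappa_0\to0$, and Lemma \ref{lem:tunnel} gives the claim about $\mu_0$. Second, the projection $E_k$ onto the tapers with $\kappa_j\le k$ converges strongly to multiplication by $\one_{I_k}$.

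Let $k<k'<\rho(\theta)$ and choose $j$ with $\kappa_j\to k'$. Since $\Theta(k')>\theta$, Lemma \ref{lem:tunnel} gives $\mu_j\le e^{-2\Omega\tau}$ eventually. Both $\mu_j$ and $\kappa_j$ increase with $j$, so $E_k\le\Pi_{g,\tau}$ eventually. In the same way $\Pi_{g,\tau}\le E_k$ eventually if $\rho(\theta)<k<1$. Letting $k\to\rho(\theta)$ proves the lemma.
\end{proof}

\subsection*{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:amp}: upper bounds}

The three standardized errors are
\begin{equation}\label{eq:Delta}
(\Delta_1,\Delta_2,\Delta_3)=a\sqrt{\frac{\rho n}2}\left(\frac{\hat a}a-1,\ \hat\phi-\phi,\ \frac{\pi\rho}{\sqrt3}(\hat f-f)\right).
\end{equation}
Put $\Phi(t)=2\pi ft+\phi$ and
\[
p_1=p_2=\rho^{-1/2},\quad p_3(t)=\sqrt{12}\,\rho^{-3/2}t,\qquad q_1=\cos,\quad q_2=q_3=-\sin .
\]
Then $\int_{I_\rho}p_i^2=1$. Let $(v_1,v_2,v_3)=(v',v,v)$, and write $\langle\cdot\rangle$ for the mean of a $2\pi$-periodic function. For each $i$ there is a $\gamma\ge0$ such that the even function $\Lambda_i=\one\{q_i^2+\gamma\cos>0\}$ satisfies
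\begin{equation}\label{eq:bang}
2\langle\Lambda_i\cos\rangle=\delta,\qquad2\langle\Lambda_iq_i^2\rangle=v_i .
\end{equation}
For $i=1$, take $\gamma=\sin\alpha$ with $1-\cos\alpha=\pi\delta/2$. Then $\Lambda_1(s)$ vanishes for $\pi/2\le|s|\le\pi/2+\alpha$. For $i=2,3$, take $\gamma=\sin^2\alpha/\cos\alpha$ with $\sin\alpha=\pi\delta/2$. Then $\Lambda_i(s)$ vanishes for $\pi-\alpha\le|s|\le\pi$. In both cases direct integration gives \eqref{eq:bang}.

\begin{proof}[Proof of the upper bounds]
Take any sequence of rates in $\mathcal L_T$, and put $\sigma=1/(a\sqrt n)\to0$. The window $w$ is real and even, $\|w\|\le1$, and $w\to\one_{I_\rho}$ by Lemma \ref{lem:proj}. Hence $\tilde w$ is real, $\tilde w'(0)=0$, and $\tilde w(x)\to\rho\sinc(\rho x)$ in $C^2[-3,3]$.

Apply Lemma \ref{lem:bias} with $\eta^2=n^{-1}e^{-(\log n)^{2/3}}$. It shows that the leakage term in \eqref{eq:H} is $o(n^{-1/2})$ in $C^2[-3,3]$. Dividing \eqref{eq:H} by $c/2$ therefore gives $\tilde w(x)+R(x)$, where
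\[
R(x)=2\sigma\left\{Z\big(we^{-i\Phi-2\pi ixt}\big)+o(1)\right\}\qquad\text{in }C^2[-3,3].
\]
The noise term and its first three derivatives in $x$ have bounded second moments. By Sobolev's inequality, $\|R\|_{C^2}=O_P(\sigma)$.

It follows that $F=|\tilde w+R|^2$ converges in probability to $\rho^2\sinc^2(\rho x)$ in $C^2[-3,3]$. The limit has a unique maximum, at $0$, with second derivative $-2\pi^2\rho^4/3$. The search interval contains $[-1,1]$ and lies in $[-3,3]$. So $\hat x=\hat f-f$ tends to $0$ in probability, and with probability tending to one it is the unique maximizer of $F$ on $[-3,3]$. Any $x\in[-1,1]$ that maximizes $F$ on $[x-1,x+1]$ has $F(x)\ge F(0)$. Such a point is near $0$ and hence equals $\hat x$, which proves the second remark of section \ref{sec:freq}.

We have $F'(\hat x)=0$ and $F'(0)=2\rho\re R'(0)+o_P(\sigma)$. The mean value theorem gives
\[
\hat x=\frac{3\re R'(0)}{\pi^2\rho^3}+o_P(\sigma)=-\frac{12\sigma}{\pi\rho^3}Z(tw\sin\Phi)+o_P(\sigma).
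\]
Consequently
\[
\frac{\hat ae^{i\hat\phi}}{c}=\frac{\tilde w(\hat x)+R(\hat x)}{\tilde w(0)}=1+\frac{2\sigma}\rho Z(we^{-i\Phi})+o_P(\sigma).
\]
Replacing $w$ by $\one_{I_\rho}$ changes each value of $Z$ by $o_P(1)$. Thus
\[
\Delta_i=Z\big(\sqrt2\,p_i\,q_i(\Phi)\one_{I_\rho}\big)+o_P(1),\qquad i=1,2,3.
\]
The integrand is bounded, so the characteristic function of $\Delta_i$ at $s$ is $e^{-s^2S_i/2}+o(1)$, where $S_i=2\int_{I_\rho}p_i^2q_i^2(\Phi)\lambda$.

It remains to bound $S_i$. Functions with compactly supported transforms are dense in $L^1$, and $g\to\infty$. Hence $\beta\to0$ weakly-$*$ in $L^\infty$, and so $2\int_{I_\rho}p_i^2\lambda\cos\Phi\to\delta$. Since $0\le\lambda\le1$,
\[
\lambda\,\{q_i^2(\Phi)+\gamma\cos\Phi\}\le\Lambda_i(\Phi)\{q_i^2(\Phi)+\gamma\cos\Phi\}.
\]
Multiply by $2p_i^2$, integrate over $I_\rho$, and let $f\to\infty$. By \eqref{eq:bang} we get $\limsup S_i+\gamma\delta\le v_i+\gamma\delta$. Therefore $\limsup\E\ell(\Delta_i)\le\E\ell(\sqrt{v_i}\zeta)$.

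Finally, consider the extra term $b_2$ from the end of section \ref{sec:freq}. By Parseval's identity and \eqref{eq:Aj}, it contributes at most $C\|\tilde b_2\|_{L^2(f-g,f+g)}+CA_j\|b_2\|=o(n^{-1/2})$ to the $j$th derivative of the leakage term. Also $e^{-2\pi ift}b_2\to0$ weakly. So the argument is unchanged.
\end{proof}

\subsection*{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:amp}: lower bounds}

In the lower bounds $f$ denotes $T\nu_0$. We need two lemmas. The first is a converse to Lemma \ref{lem:proj}. It uses only frequencies within $f$ of the cycle, because a real background also has a gap around $-f$.

\begin{lem}\label{lem:filter}
Assume A2. Let $w_n$ be windows with $\|w_n\|\le1$, and suppose that $|\tilde w_n(x)|\le\eta_n$ for $g+1\le|x|\le f$.

(i) If $\eta_n=O(n^{-1/2})$, every weak limit point of $w_n$ vanishes outside $I_{\rho(\theta)}$.

(ii) If $\theta>0$ and $\epsilon>0$, then for large $n$, uniformly in $w_n$,
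\[
\sup_{|x|\le1}\big(|\tilde w_n(x)|+|\tilde w_n'(x)|\big)\le e^{(1+\epsilon)\pi g}(\eta_n+1/n).
\]
\end{lem}

\begin{proof}
There is nothing to prove if $\theta=0$, so we may assume that $g$ is of order $\log n$. Fix $\epsilon\in(0,1)$ and put $m=\lceil g\rceil$. Let $\omega$ be the $m$-fold convolution of the uniform density on $[-\epsilon/(2m),\epsilon/(2m)]$. Its transform $\sinc^m(\epsilon x/m)$ tends to $1$ locally uniformly in $\C$. So $w_n^\circ=\omega*w_n$, which is supported in $(1+\epsilon)I$, has the same weak limit points as $w_n$.

Splitting the integral at $|x|=f$ and using $f/g\to\infty$, we obtain for large $n$
\[
\int_{|x|>g+1}|\tilde w_n^\circ|^2\le\frac m\epsilon\eta_n^2+\left(\frac m{\pi\epsilon f}\right)^{2m}\le\frac m\epsilon\eta_n^2+n^{-2}.
\]
The window $y_n(t)=w_n^\circ((1+\epsilon)t)$ obeys the same bound for $Q_{g'}(y_n)$, where $g'=(1+\epsilon)(g+1)$.

For (i), take $\tau=\theta/(1+2\epsilon)$. Then
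\[
\|y_n-\Pi_{g',\tau}y_n\|^2\le e^{2\pi g'\tau}Q_{g'}(y_n)\le n^{\frac{1+\epsilon}{1+2\epsilon}-1+o(1)}\to0 .
\]
By Lemma \ref{lem:proj}, the weak limit points of $y_n$ vanish outside $I_{\rho(\tau)}$. Those of $w_n$ therefore vanish outside $(1+\epsilon)I_{\rho(\tau)}$. Now let $\epsilon\to0$ and use the continuity of $\rho$.

For (ii), we have $\|y_n\|^2\le Q_{g'}(y_n)/\mu_0$, with $\mu_0=e^{-2\pi g'+o(g)}$. On $[-1,1]$, the function $\tilde w_n=\tilde w_n^\circ/\tilde\omega$ and its derivative are bounded by $C\|y_n\|$. This proves the claim with $2\epsilon$ in place of $\epsilon$.
\end{proof}

The second lemma turns statements about windows into backgrounds. It rests on the formula
\begin{equation}\label{eq:dist}
\operatorname{dist}(k,\mathcal C)=\sup_{\|y\|\le1}\left\{\int yk-\sup_{b\in\mathcal C}\int yb\right\},
\end{equation}
valid for any nonempty convex set $\mathcal C$ in real $L^2(I)$.

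\begin{lem}\label{lem:dual}
Let $\mathcal C_n$ be nonempty convex symmetric sets, and $k_n$ a bounded sequence, in real $L^2(I)$. Suppose that $\int y_nk_n\to0$ whenever $\|y_n\|\le1$ and $\sup_{b\in\mathcal C_n}\int y_nb=O(n^{-1/2})$. Then there are $\epsilon_n\to0$ and $b_n\in\epsilon_n\mathcal C_n$ with $\|\sqrt n\,b_n-k_n\|_{L^2(I)}\to0$.
\end{lem}

\begin{proof}
Fix $\epsilon>0$, and suppose that $\operatorname{dist}(k_n,\epsilon\sqrt n\,\mathcal C_n)>\epsilon$ along a subsequence. By \eqref{eq:dist} there are $y_n$ in the unit ball with
\[
\int y_nk_n>\epsilon+\epsilon\sqrt n\sup_{b\in\mathcal C_n}\int y_nb .
\]
The supremum is nonnegative. So it is $O(n^{-1/2})$ while $\int y_nk_n>\epsilon$, a contradiction. Now let $\epsilon$ tend to $0$ slowly.
\end{proof}

Let $\mathcal T_n$ be the set of finite sums $\sum_jd_j\cos(2\pi\xi_jt+\phi_j)$ with $\sum_j|d_j|\le1$, $\xi_j\ge0$ and $|\xi_j-f|\ge g+1$. For real $y\in L^2(I)$ put
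\[
\eta(y)=\sup_{b\in\mathcal T_n}\int yb=\sup\big\{|\tilde y(\xi)|:\ \big||\xi|-f\big|\ge g+1\big\}.
\]
If $\|y\|\le1$, the window $ye^{2\pi ift}$ satisfies the hypothesis of Lemma \ref{lem:filter} with $\eta_n=\eta(y)$.

\begin{proof}[Proof of the lower bounds]
Let $\theta<1$ and fix $i\in\{1,2,3\}$. We construct a one-parameter submodel whose Fisher information is close to $1/v_i$.

\emph{The base rate.} Choose an even trigonometric polynomial $\Lambda$ with $0<\Lambda<1$ and $2\langle\Lambda\cos\rangle=\delta$, such that $v_*=2\langle\Lambda q_i^2\rangle$ is as close to $v_i$ as we wish. If $\delta=0$, take a constant close to $1$. If $\delta>0$, take a Fej\'er mean of $\Lambda_i$. Its first coefficient can be corrected by mixing it, with a small weight, with a fixed Fej\'er mean of $\one\{\cos>0\}$ whose first coefficient exceeds $\delta$.

For $u\in\R$, let $(a_u,\phi_u,f_u)$ be the point $(a_0,0,f)$ with its $i$th coordinate moved by $u$ units on the scale \eqref{eq:Delta}. Put
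\[
\Phi_u=2\pi f_ut+\phi_u,\qquad\lambda_u^\circ=\Lambda(\Phi_u)+(a_u-\delta)\cos\Phi_u,\qquad\Phi=\Phi_0 .
\]
For fixed $u$ and large $n$, the rate $\lambda_u^\circ$ is bounded away from $0$ and $1$ on all of $\R$. It satisfies A1 with parameters $(a_u,\phi_u,f_u)$. Taylor expansion gives, uniformly on $I$,
\begin{equation}\label{eq:taylor}
\lambda_u^\circ=\lambda_0^\circ+un^{-1/2}\sqrt2\,p_i\,\{q_i(\Phi)+\Gamma(\Phi)\}+o(n^{-1/2}).
\end{equation}
Here $\Gamma=0$ if $i=1$ or $\delta=0$, and $\Gamma=(\Lambda'+\delta\sin)/\delta$ otherwise. In every case $\Gamma$ has no first harmonic.

\emph{The least favourable background.} Put
\[
k_n=\sqrt2\,p_i\left\{\one_{I_\rho}\frac{(\Lambda q_i)(\Phi)}{v_*}-q_i(\Phi)-\Gamma(\Phi)\right\}.
\]
Since $\Lambda$ is even, the first harmonic of $\Lambda q_i/v_*$ is $q_i$. Hence $k_n$ is a finite sum $\sum_mh_m(t)e^{2\pi imft}$, where the $h_m\in L^2(I)$ do not depend on $n$ and $h_{\pm1}$ vanish on $I_\rho$.

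Let $y_n$ be real with $\|y_n\|\le1$ and $\eta(y_n)=O(n^{-1/2})$. The terms $m=\pm1$ of $\int y_nk_n$ tend to zero by Lemma \ref{lem:filter}(i). For $m\ne\pm1$, the transform of $y_ne^{2\pi imft}$ is eventually bounded by $\eta(y_n)$ on each compact set, so these functions tend to zero weakly. Thus $\int y_nk_n\to0$. Lemma \ref{lem:dual} now gives $b_n\in o(1)\mathcal T_n$ with $\|\sqrt n\,b_n-k_n\|_{L^2(I)}\to0$.

Put $\lambda_u=\lambda_u^\circ+ub_n$. This is a finite sum of sinusoids. Since $\|b_n\|_\infty\to0$ and $f_u-f\to0$, it belongs to $\mathcal L_T$ for large $n$, with parameters $(a_u,\phi_u,f_u)$.

\emph{The limit experiment.} Let $s_n=\sqrt2\,p_iq_i(\Phi)\one_{I_\rho}/v_*$. By \eqref{eq:taylor}, the rates $\lambda_u$ and $\lambda_0(1+un^{-1/2}s_n)$ differ by $o(n^{-1/2})$ in $L^2(I)$. By \eqref{eq:hell} the corresponding laws differ by $o(1)$. As $s_n$ is bounded, the log likelihood ratio of the second rate against $\lambda_0$ is, under $\lambda_0$,
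\[
uZ(s_n)-\frac{u^2}2\int\lambda_0s_n^2+o_P(1).
\]
Here $\int\lambda_0s_n^2\to1/v_*$ and $Z(s_n)\Rightarrow N(0,1/v_*)$. So the submodel is locally asymptotically normal with information $1/v_*$. By the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW}, the limit inferior of the minimax risk is at least $\E\ell(\sqrt{v_*}\zeta)$. Letting $v_*\to v_i$ completes the proofs of Theorem \ref{thm:main}(i) and Proposition \ref{prop:amp}.

\emph{The case $\theta\ge1$.} Take $i=3$, replace $\rho$ by $1$ in \eqref{eq:Delta} and in $p_3$, and put $k_n=-\sqrt2\,p_3\{q_3(\Phi)+\Gamma(\Phi)\}$. All weak limit points in Lemma \ref{lem:filter}(i) are now zero, so the same construction applies. It gives $\|\lambda_u-\lambda_0\|_{L^2(I)}=o(n^{-1/2})$. The two laws are asymptotically indistinguishable, while $a_0\sqrt n\,|f_u-f|=\sqrt6\,|u|/\pi$ exceeds $2K$ for large $u$. This proves Theorem \ref{thm:main}(ii).
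\end{proof}

\subsection*{Proof of Theorem \ref{thm:sub}}

\begin{proof}
For the upper bound, take $w=u_0$ and again write \eqref{eq:H}, divided by $c/2$, as $\tilde w+R$. The leakage is at most $e^{-\pi g+o(g)}$ by Lemmas \ref{lem:bias} and \ref{lem:proj}. The same bound holds for $n^{-1/2}$, because $\theta\ge1$. So with probability tending to one,
\[
\|R\|_{C^1[-3,3]}\le De^{-\pi g+o(g)}\le e^{-\epsilon\pi g+o(g)} .
\]

The taper $w$ is positive and even. It is the restriction of a function with spectrum in $[-g,g]$ and energy $1/(1-\mu_0)\le2$. Hence $\sup w\le2\sqrt g$ and $\int w\ge1/(2\sqrt g)$. A set of measure $1/(8g)$ therefore carries at most half of $\int w$. It follows that
\begin{align*}
-\tilde w''(x)&=4\pi^2\int t^2w\cos2\pi xt\ \ge\ g^{-5/2}/C&&(|x|\le\tfrac14),\\
\tilde w(0)-|\tilde w(x)|&\ge\int w\,(1-|\cos2\pi xt|)\ \ge\ g^{-5/2}/C&&(\tfrac14\le|x|\le3).
\end{align*}
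The second inequality gives $|\hat x|<\frac14$, and on this interval $\tilde w\ge g^{-1/2}/C$. At the maximum,
\[
(\tilde w+\re R)(\tilde w'+\re R')+\im R\,\im R'=0,
\]
so $|\tilde w'(\hat x)|\le2\|R\|_{C^1}$. The first inequality now gives $|\hat x|\le Cg^{5/2}\|R\|_{C^1}$, as required.

For the lower bound in (i), put $x=2De^{-(1+\epsilon')\pi g}\le1$ and
\[
k_n=a_0\{\cos2\pi(f+x)t-\cos2\pi ft\}.
\]
Let $y$ be real with $\|y\|\le1$, and put $w=ye^{2\pi ift}$. Lemma \ref{lem:filter}(ii), applied with $\epsilon'/2$, gives
\[
\left|\int yk_n\right|\le a_0x\sup_{[-1,1]}|\tilde w'|\le\epsilon_n\{\eta(y)+1/n\},\qquad\epsilon_n=2e^{-\epsilon'\pi g/2}.
\]
By \eqref{eq:dist} there is $b_n\in\epsilon_n\mathcal T_n$ with $\|k_n-b_n\|_{L^2(I)}\le1/n$. The rates
\[
\tfrac12+a_0\cos2\pi ft\qquad\text{and}\qquad\tfrac12+a_0\cos2\pi(f+x)t-b_n
\]
belong to $\mathcal L_T$, and their frequencies differ by $x$. By \eqref{eq:hell} their laws differ by $o(1)$. So under one of them the error is at least $x/2$ with probability $\frac12-o(1)$.

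For (ii), use $k_n=a_0\cos2\pi ft$, for which $|\int yk_n|\le a_0|\tilde w(0)|$. The same argument shows that the rate $\frac12+k_n-b_n$ cannot be distinguished from the constant $\frac12$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:structure}}

The idea is that one usable window generates many others, because dividing its transform by a linear factor reduces the leakage. For $z\in\C$ define
\[
V_zw(t)=\int_{-1/2}^te^{2\pi iz(t-s)}w(s)\,ds,\qquad t\in I.
\]
This is a compact operator on $L^2(I)$, and it is norm continuous in $z$. If $\tilde w(z)=0$, then $V_zw$ vanishes outside the convex hull of the support of $w$, and its transform is $\tilde w(x)/\{2\pi i(x-z)\}$.

\begin{lem}\label{lem:divide}
Assume A3. If $w$ is a window with $\tilde w(z)=0$ and $|z|\le g/4$, then $L_n(V_zw)\le CL_n(w)/g$.
\end{lem}

\begin{proof}
Fix a smooth $\chi$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $[-\frac34,\frac34]$. The functions $\chi(x)/(x-z/g)$ and their derivatives are bounded in $L^2$. By scaling, $\chi(x/g)/\{2\pi i(x-z)\}$ is the transform of a function $\omega$ with $\|\omega\|_1\le C/g$.

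The transform of $V_zw-\omega*w$ is supported in $[-3g/4,3g/4]$, so $L_n(V_zw)=L_n(\omega*w)$. By Fubini's theorem and the shift invariance of $\mathcal B_n$, this is at most $\|\omega\|_1L_n(w)$.
\end{proof}

\begin{lem}\label{lem:complete}
Let $w\ne0$ be a window whose support has convex hull $[t_-,t_+]$. Consider the functions $V_z^jw$, where $z$ is a zero of $\tilde w$ and $j\ge1$ is at most its multiplicity. They span a dense subspace of $L^2[t_-,t_+]$.
\end{lem}

\begin{proof}
We use two classical facts \cite{Boas}. By Lindel\"of's theorem, an entire quotient of entire functions of exponential type is of exponential type. By the Paley--Wiener and Ahlfors--Heins theorems, for almost every $\alpha\in(0,\pi)$,
\begin{equation}\label{eq:AH}
r^{-1}\log|\tilde w(re^{\pm i\alpha})|\to\pm2\pi t_\pm\sin\alpha\qquad(r\to\infty).
\end{equation}

Suppose that $h\in L^2[t_-,t_+]$ integrates to zero against all the functions in the lemma. Put
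\[
A_\pm(z)=\iint_{\pm(t-s)>0}h(t)w(s)e^{2\pi iz(t-s)}\,ds\,dt .
\]
Then $A_+$ is bounded in the upper half-plane, $A_-$ is bounded in the lower one, and
\[
A_+(z)+A_-(z)=\tilde w(z)\int h(t)e^{2\pi izt}dt .
\]
Since $A_+^{(j)}(z)=(2\pi i)^jj!\int hV_z^{j+1}w$, the quotient $A_+/\tilde w$ is entire. It is therefore of exponential type.

Fix $t_0\in(t_-,t_+)$ and consider the entire function
\begin{align*}
F(z)&=\frac{A_+(z)}{e^{2\pi izt_0}\tilde w(z)}-\int_{t_0}^{t_+}h(t)e^{2\pi iz(t-t_0)}dt\\
&=\int_{t_-}^{t_0}h(t)e^{2\pi iz(t-t_0)}dt-\frac{A_-(z)}{e^{2\pi izt_0}\tilde w(z)} .
\end{align*}
By \eqref{eq:AH} the denominator grows exponentially along almost every ray from the origin. The first expression shows that $F\to0$ along almost every ray in the upper half-plane. The second shows the same in the lower half-plane.

Choose four such rays that cut the plane into sectors of opening less than $\pi$. The Phragm\'en--Lindel\"of principle shows that $F$ is bounded, and so $F=0$. Thus $\int_{t_0}^{t_+}h(t)e^{2\pi izt}dt=A_+(z)/\tilde w(z)$ does not depend on $t_0$. This forces $h=0$.
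\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Along a given subsequence, call a function \emph{attainable} if it is the $L^2$ limit of windows with $L_n\to0$. The attainable functions form a closed subspace. This subspace is invariant under $h(t)\mapsto\overline{h(-t)}$, because $\mathcal B_n$ consists of real functions and is closed under time reversal.

\emph{Claim.} Suppose that $w_n\to w_*\ne0$ weakly along a subsequence, with $L_n(w_n)$ bounded. Let $I_r$ be the smallest symmetric interval containing the support of $w_*$. Then all of $L^2(I_r)$ is attainable along that subsequence.

To prove the claim, note that $\tilde w_n\to\tilde w_*$ locally uniformly in $\C$. Let $z$ be a zero of $\tilde w_*$ of multiplicity at least $j\ge1$. By Hurwitz's theorem, $\tilde w_n$ has zeros $z_{n,1},\dots,z_{n,j}\to z$, counted with multiplicity. By compactness of $V_z$,
\[
V_{z_{n,j}}\cdots V_{z_{n,1}}w_n\to V_z^jw_*\qquad\text{in norm}.
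\]
By Lemma \ref{lem:divide}, the value of $L_n$ at these windows is $O(g^{-j})$. So $V_z^jw_*$ is attainable.

By Lemma \ref{lem:complete}, all of $L^2[t_-,t_+]$ is attainable, where $[t_-,t_+]$ is the convex hull of the support of $w_*$. By reflection, $\one_{[t_-,t_+]}+\one_{[-t_+,-t_-]}$ is attainable. Its support has convex hull $I_r$. Repeating the argument with this function in place of $w_*$ proves the claim.

For (ii), let $w_*\ne0$ be a weak limit point. By the claim, $\one_{I_r}$ is attainable along a subsequence. Inserting the approximating windows in \eqref{eq:rhon} gives $\rho\ge r$.

For (i), we may assume $\rho>0$. Choose $w_n$ with $\|w_n\|^2+L_n(w_n)^2=1$ and $|\int w_n|^2\to\rho$. Every subsequence has a further subsequence with a weak limit $w_*$, and $\rho=|\int w_*|^2\le r\|w_*\|^2\le r$. For $h\in L^2(I_\rho)$, the claim shows that
\[
\inf_w\{\|w-h\|+L_n(w)\}\to0
\]
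along this further subsequence. Hence the infimum tends to zero along the whole sequence.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:general}}

\begin{proof}
(i) We may assume $\rho>0$. Let $e_1,e_2,\dots$ be an orthonormal basis of $L^2(I_\rho;\C)$ for the real inner product $\re\int h\bar e$, and let $h_j$ be the coordinates of $h\one_{I_\rho}$. Observing $G_h$ is equivalent to observing independent variables $N(h_j,1)$.

Fix an integer $J$ and $\epsilon>0$. By Lemma \ref{lem:structure}(i) there are windows $w_{n,j}\to\bar e_j$ with $L_n(w_{n,j})\to0$. For $j\le J$ put
\[
y_j=\sqrt2\re(w_{n,j}e^{-2\pi ift}),\qquad Y_j=n^{-1/2}\int y_j\,(dN-n\lambda_0\,dt).
\]
The background contributes at most $\sqrt2L_n(w_{n,j})$ to $\E Y_j$. So the Riemann--Lebesgue lemma gives $\E Y_j=h_j+o(1)$, uniformly in $h$ and $b$. The covariance matrix $\Sigma=(\int y_iy_j\lambda)$ satisfies $\Sigma\le(1+o(1))\mathrm{Id}$. Put $\hat\Sigma=(n^{-1}\int y_iy_j\,dN)$.

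Take any admissible sequence $(h_n,b_n)$, and pass to a subsequence along which $h_n\to h$ and $\Sigma\to\Sigma_*\le\mathrm{Id}$. The functions $y_j^2$ are uniformly integrable, because the windows converge in $L^2$. Lindeberg's theorem and the weak law of large numbers therefore give
\[
Y\Rightarrow N\big((h_j)_{j\le J},\Sigma_*\big),\qquad\hat\Sigma\to\Sigma_*\ \text{in probability}.
\]
Add to $Y$ a vector that is, given the data, centred Gaussian with covariance the positive part of $(1+\epsilon)\mathrm{Id}-\hat\Sigma$. The limit of this covariance is nonsingular, and a nonsingular Gaussian law is continuous in total variation as a function of its mean and covariance. So the sum converges in total variation to $N((h_j)_{j\le J},(1+\epsilon)\mathrm{Id})$.

Append independent standard normal variables for $j>J$. The limiting distance from $G_h$ is at most
\[
C\epsilon\sqrt J+\sup_{h\in\mathcal H}\Big(\sum_{j>J}h_j^2\Big)^{1/2}.
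\]
By compactness of $\mathcal H$ this can be made arbitrarily small. Letting $J\to\infty$ and $\epsilon\to0$ slowly with $n$ gives the kernels $K_n$.

(ii) Fix $h$ and put $k_n=-\sqrt2\re(h\one_{I\setminus I_\rho}e^{2\pi ift})$. Let $y_n$ be as in Lemma \ref{lem:dual}, with $\mathcal C_n=\mathcal B_n$. The windows $w_n=y_ne^{2\pi ift}$ have $\|w_n\|+L_n(w_n)$ bounded, so $\int y_nk_n\to0$ by Lemma \ref{lem:structure}(ii). Lemma \ref{lem:dual} gives $b_{n,h}\in o(1)\mathcal B_n\subset\mathcal B_n$ with $\|\sqrt n\,b_{n,h}-k_n\|_{L^2(I)}\to0$. Applying this on finite nets of $\mathcal H$ whose mesh tends slowly to zero makes the convergence uniform in $h$. The claim now follows from \eqref{eq:hell}.
\end{proof}

\end{document}
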